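# Euler Crashes of Verified Neural Car Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines at which step sizes a formally verified neural car controller can still crash in simulation. We consider the single-lane ABZ'25 highway with equal brake forces, a fixed control period and explicit Euler integration in exact arithmetic. With four cars ahead that accelerate freely within the model's bounds, the possible sets of crashing resolutions are exactly the recursively enumerable sets. It is therefore undecidable whether refining the step size eventually removes all crashes of a verified network. In contrast, an affine correction of the observed state carries the safety guarantee over to every resolution without an added margin, from safe initial states whose ego speed is a multiple of 5 m/s. A second correction covers the simulator's reference-speed actions exactly when the speed controller's time constant is at least half the sum of the control period and the step size.

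## 1 Introduction

Prebet, Teuber and Platzer [1] prove a model of highway driving safe in differential dynamic logic (dL). From the proof they derive a condition under which a neural network (NN) controller never collides, however long the trip. In the simulator `highway-env` [4] they nevertheless find collisions that their proof excludes. They call these *Euler crashes*, and observe that they vanish at a finer resolution of the Euler approximation.

This paper asks: *at which resolutions can a verified NN crash?* One might expect only finitely many, since the Euler error of a car's position tends to zero with the step size, uniformly in the trip length (Lemma 1). However, the NN sees that error and can react to it.

*Contributions.* For the constants and the idealised simulator of Section 2, we prove the following.

*i)* A set of positive integers is the set of crashing resolutions of some verified NN, from one fixed initial state of five cars, if and only if it is recursively enumerable (Theorem 1). For example, one verified NN can crash exactly when the number of Euler steps per second is prime. The crashes survive small changes of the traffic's accelerations.

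*ii)* It is $\Sigma^0_2$-complete whether a verified NN is crash-free from that state at all sufficiently fine resolutions (Corollary 1).

*iii)* An affine *calibration* of the NN's inputs removes all Euler crashes at all resolutions, for safe initial states with an ego speed divisible by 5 m/s (Theorem 2).

*iv)* A similar calibration covers the reference-speed actions of the agents supplied with the case study, under a sharp condition on the speed controller (Theorem 2). The authors of [1, Sect. 6] ask whether these actions call for a different dL model. Under our condition, their existing invariant and monitor suffice.

*Related Work.* The verification condition of [1] comes from ModelPlex [3] and VerSAILLE [2]. Proof calculi for dL relate differential equations to their Euler approximations [5,6], with a step size that may depend on the evolution considered. A simulator instead uses one step size for all runs. Cyranka et al. [7] study how trained controllers are affected by changes of integration scheme and step size. Floating-point errors can invalidate NN verification [8], and the idea of a network that detects its numerical environment appears in [9]. Our NNs are evaluated exactly and detect the integrator through the motion of the cars.

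Iterated NNs and NN control loops can simulate Turing machines [10,11,12], and we use the stack encoding of [10]. In those constructions the NN writes real numbers into the state. Ours has three actions, controls a prescribed plant and must be verified safe. That undecidability can survive a restriction to open conditions is known for hybrid automata [13].

Teuber et al. [14] extend dL guarantees to bounded perturbations. Treating the Euler error in that way costs a margin (cf. Corollary 2), whereas calibration cancels it. Changing coordinates to improve an integrator is classical [16], and our half-step shift turns the Euler update into the ballistic update [15]. The contribution of Section 4 is the margin-free collision guarantee for the uncorrected cars, in both action spaces.

## 2 Background

This section recalls the verification condition of [1] and defines the simulator. Lengths are measured in units of 5 m and times in seconds.

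### 2.1 The Verified Highway Model

We use the constants for which Euler crashes were observed [1, Sect. 5.2]. The car length and the control period are $1$, speeds lie in $[0,8]$, and all cars can accelerate and brake at rate $1$. Car $0$ is the ego car. Cars $1,\dots,4$ drive ahead of it in this order, matching the five cars that the case study's NNs observe. Car $i$ has position $x_i$ and speed $v_i$, and we write $g_i=x_i-x_0$ and $w_i=v_i-v_0$.

An NN is a ReLU network with rational weights that gives a score to each action $a\in\{-1,0,1\}$ (brake, idle, accelerate). The highest score wins, and ties go to the smaller action. Let

$$m=g_1-1+\tfrac12(v_1^2-v_0^2),\qquad c(a,v)=(a+1)\left(v+\tfrac a2\right).$$

Here $m$ is the room left if cars $0$ and $1$ both brake to a stop, and $c(a,v_0)$ is the room that one cycle of action $a$ uses up. With our constants, the simplified invariant and monitor of [1, Sect. 4.2] are

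$$\mathsf{Inv}\equiv g_1\ge1\land m>0,\qquad \mathsf{Mon}(a)\equiv a=-1\lor m>c(a,v_0).$$

An NN is *verified* if its action satisfies $\mathsf{Inv}\to\mathsf{Mon}(a)$ in every state. We do not use the further input restrictions of [1]. By [1, Thm. 2 and Lemma 2], a verified NN that starts in $\mathsf{Inv}$ keeps $g_1\ge1$ forever in the continuous model.

### 2.2 The Euler Simulator

Fix a *resolution* $n\ge1$ and let $h=1/n$. Each control cycle starts in a *decision state*, where the NN chooses $a_0$. The cycle then consists of $n$ steps

$$x_i:=x_i+hv_i,\qquad v_i:=\min\bigl(8,\max(0,v_i+ha_i)\bigr).$$

The cars ahead choose any $a_i\in[-1,1]$ in each step, provided they stay at least $1$ apart from each other. A run *crashes* if $g_1<1$ after some step.

A crash is *robust* if every sufficiently small change of the traffic's accelerations within $[-1,1]$ gives another crashing run. A robust crash has positive probability when these accelerations are drawn independently with full support.

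**Definition 1 (Crash Spectrum).** Let $z_*$ be the state with $x_0=0$, all speeds equal to $2$, and $g_i=H_i:=14+6i$. The *crash spectrum* of an NN is the set of resolutions at which some run from $z_*$ crashes.

Since $z_*$ satisfies $\mathsf{Inv}$, every such crash of a verified NN is caused by discretisation.

**Lemma 1 (Displacement).** *If a car's speed changes from $v$ to $v'$ during a cycle, it travels*

$$\frac{v+v'}2-\frac h2(v'-v)+\sigma,\qquad |\sigma|\le\frac{1-(v'-v)^2}{4},\tag{1}$$

*with $\sigma=0$ if the speed changes uniformly. Suppose $v,v'$ are within $\varepsilon\le\frac12$ of two nominal speeds that differ by exactly $1$. Then $|\sigma|\le\varepsilon$, and the distance is within $3\varepsilon$ of its value for the nominal speeds.*

*Proof.* Interpolate the speed linearly between steps. The Euler sum equals the integral of the interpolant minus $h(v'-v)/2$. The interpolant is 1-Lipschitz, so at time $t\in[0,1]$ it lies between $\max(v-t,v'-1+t)$ and $\min(v+t,v'+1-t)$. Integrating these bounds gives (1). For the last claim, $|v'-v|\ge1-2\varepsilon$, so each of the three terms in (1) is within $\varepsilon$ of its nominal value. ∎

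We call a car *pinned* during a cycle if the last claim applies to it. From $z_*$, the ego speed is an integer in every decision state and changes uniformly. Hence the distance formula also gives the change of $g_i$ in terms of $w_i,w_i'$, with the $\sigma$ of car $i$.

*Example.* Braking from an integer speed $v$ takes the distance $v^2/2+hv/2$. If car $1$ stands still, $v_0=4$ and $g_1=9+h/4$, then $\mathsf{Inv}$ holds. Yet full braking ends in a crash, with $g_1=1-7h/4$.

## 3 A Verified NN for Every Crash Spectrum

Fix a recursively enumerable set $S$ of positive integers. We first describe a machine that recognises the step sizes $1/n$ with $n\in S$ (Section 3.1). We then encode its runs in the traffic (Section 3.2), define the NN (Section 3.3) and prove that its spectrum is $S$ (Section 3.4).

The NN has no memory and cannot move the other cars, so it acts as a referee. It holds its speed while the traffic displays a correct computation and slows down at the first mistake. Only an accepting computation makes it drive into the situation of the example.

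### 3.1 A Machine That Reads the Step Size

A *machine* has control states $0,\dots,K$ and two real registers. Its steps act alternately on registers $1$ and $2$, beginning with register $1$. It has finitely many transitions $(q,I,f,q')$. Here $I\subseteq[0,1]$ is a closed rational interval, and $f$ is a rational affine map with $f(I)\subseteq[0,1]$ and slope at most $4$ in absolute value.

A transition changes the control state from $q$ to $q'$ and applies $f$ to the current register. In an *exact* run, the register's value must lie in $I$. In a *loose* run, its distance from $I$ need only be less than $1/4$. A run starts in state $0$ and *accepts* if it is in state $K$ after an even number of steps.

**Lemma 2.** *From an enumeration of $S$ one can compute a machine with the following properties, when started on the registers $(1/n,0)$.*

1. *If $n\in S$, some exact run accepts.*
2. *If some loose run accepts, then $n\in S$.*
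3. *In loose runs, both registers stay in $(-\frac12,\frac32)$.*

*Proof.* Encode a binary stack by $\langle\text{empty}\rangle=0$ and $\langle bu\rangle=(2b+1+\langle u\rangle)/4$, as in [10]. Pushing has guard $[0,1]$. The emptiness test and the two pops have guards $\{0\}$, $[\frac14,\frac12]$ and $[\frac34,1]$. These three are at least $1/4$ apart, so loose and exact stack operations coincide. Identity steps provide the alternation between registers.

The machine first guesses $k\ge1$ binary digits. For the digit $b$ it applies $x\mapsto2x-b$ to register $1$, with guard $[\frac b2,\frac{b+1}2]$, and pushes $b$ onto register $2$. Each such step leaves register $1$ in $(-\frac12,\frac32)$. If the digits spell the integer $D$, this register ends up holding $2^k/n-D$. Therefore

$$1/n\in J:=\left(2^{-k}(D-\tfrac12),\ 2^{-k}(D+\tfrac32)\right).$$

The machine then resets register $1$ to $0$ and uses the two stacks to simulate a Turing machine. It accepts if $J$ contains exactly one unit fraction $1/l$, and $l\in S$. This is a recursively enumerable property of the digits.

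Claims 2 and 3 follow. For claim 1, extract the digits exactly, with $k$ so large that $2^{1-k}<1/(n(n+1))$. ∎

### 3.2 Encoding the Machine in Traffic

The *code* of a register with value $x$ is $4q+x$, where $q$ is the control state entered when the register was last written. Initially $q=0$. Cars $1,2$ each store an approximation of the first code, and cars $3,4$ of the second. The difference within a pair serves as an error bound.

Let $\delta=1/1000$ and $\lambda=\delta/(8K+8)$. The cars are rewritten in cyclic order, and in *phase* $j$ car $j$ is next. In that phase, the value $p_i$ stored by car $i$ is defined by $g_i=H_i+o_i+\lambda p_i$, with these offsets:

| Phase | $o_1$ | $o_2$ | $o_3$ | $o_4$ |
|---|---|---|---|---|
| 1 | 3/8 | 2/8 | 1/8 | 0 |
| 2 | 0 | 3/8 | 2/8 | 1/8 |
| 3 | 1/8 | 0 | 3/8 | 2/8 |
| 4 | 2/8 | 1/8 | 0 | 3/8 |

Rewriting car $j$ takes two cycles, during which the ego car idles at speed $3$.

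- The other three cars have nominal relative speeds $-\frac7{16},\frac9{16},-\frac7{16}$ in the three decision states. They are pinned and gain $1/8$.
- Car $j$ has relative speeds $-\frac7{16},\frac1{16}+\gamma,-\frac7{16}$ for a small $\gamma$. With uniform speed changes it gains $-\frac38+\gamma$.

The terms in $h$ cancel over the two cycles. Thus the phase advances, three values are preserved, and $p_j$ changes by $\gamma/\lambda$.

The *widths* of the two pairs are

$$\bar e=(g_2-g_1-\tfrac{47}8)/\lambda,\qquad e=(g_4-g_3-\tfrac{47}8)/\lambda .$$

We have $e=p_4-p_3$ in phases $1,2,3$, and $\bar e=p_2-p_1$ in phases $3,4,1$.

*Machine steps.* A step on register $1$ passes through four sets of states $R_1,W_1,R_2,W_2$. All four require

$$|v_0-3|<\tfrac12,\qquad g_1>18,\qquad 0<e<\tfrac1{100}.$$

In $R_j$ the values $p_i$ refer to phase $j$ and must satisfy $|p_i|<4K+4$, that is, $|\lambda p_i|<\delta/2$. The remaining conditions are as follows.

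- $R_1$: $\;0<100\bar e<e$, and $|w_i+\frac7{16}|<\lambda\bar e/100$ for all $i$.
- $W_j$ for $j=1,2$: $\;|w_j-\frac1{16}|<\delta$, and $|w_i-\frac9{16}|<\lambda e/100$ for $i\ne j$.
- $R_2$: $\;|w_i+\frac7{16}|<\lambda e/100$ for all $i$, and some transition $(q,I,f,q')$ and control state $\ell$ satisfy

$$|p_3-4q|<2,\quad \operatorname{dist}(p_2-4\ell,I)<\tfrac18,\quad |p_1-4q'-f(p_2-4\ell)|<e.\tag{2}$$

The sets $R_3,W_3,R_4,W_4$ for register $2$ are defined in the same way. Exchange the indices $1,2$ with $3,4$ and $e$ with $\bar e$, but keep the condition $g_1>18$.

Each step must enlarge the width by a large factor, and widths stay below $1/100$. A long computation must therefore start very accurately. This allows all conditions to be open without letting errors corrupt the result. The *accepting set* is

$$F=R_1\cap\{|p_3-4K|<2\}.$$

*Loading the step size.* A computation starts in a set $G$, where the traffic displays a guess $\xi$ of $h$. The equations

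$$\begin{aligned}
g_1&=H_1-\tfrac3{16}-\xi+\lambda\pi_1, & g_2&=H_2+\tfrac{11}{16}+\lambda\pi_1,\\
g_3&=H_3+\tfrac9{16}+\lambda\pi_2, & g_4&=H_4-\tfrac9{16}-\xi+\lambda(\pi_2+d)
\end{aligned}$$

define $\xi,\pi_1,\pi_2,d$ as affine functions of the state. The set $G$ requires

$$|v_0-2|<\tfrac12,\quad g_1>18,\quad 0<d<\tfrac1{100},\quad|\pi_1-\xi|<\tfrac d{10},\quad|\pi_2|<\tfrac d{10}.$$

It also requires each entry of $(w_1,\dots,w_4)$ to differ by less than $\lambda d/100$ from that of $\frac1{16}(25,-7,-7,25)$.

### 3.3 The Controller

We need two further sets, in which the ego car cruises:

$$C_2=\{|v_0-2|<\tfrac12,\ g_1>10\},\qquad C_4=\{|v_0-4|<\tfrac12,\ g_1>13+6|v_0-4|\}.$$

The controller accelerates on $G\cup F$. Otherwise, it idles on $C_2$, $C_4$ and all $R_j,W_j$. It brakes everywhere else.

**Lemma 3.** *This controller is computed by an NN $N_S$ that satisfies $\mathsf{Mon}$ in every state.*

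*Proof.* Each set above is a finite union of polyhedra given by strict rational inequalities. Such a union is the set where a maximum of minima of affine functions is positive, and ReLU networks compute these functions. Let $\varphi_A$ be the function for $G\cup F$, and $\varphi_I$ the function for the union of the idling sets. The scores $0$, $\varphi_I$ and $\max(\varphi_I,0)+\varphi_A$ yield the required actions.

The monitor follows from $g_1>1+v_0^2/2+c(a,v_0)$. The right-hand side is below $16$ when $v_0<\frac72$, which covers all sets that require $g_1>18$. For idling on $C_2$ it is below $7$. For idling on $C_4$, with $v_0=4+t$, it equals $13+5t+t^2/2\le13+6|t|$. ∎

### 3.4 Correctness Proofs

The next three lemmas concern arbitrary runs of $N_S$ from $z_*$. They show that the traffic cannot deviate from the intended computation unnoticed. Indices of phases and of the cars ahead are read modulo $4$.

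**Lemma 4 (Schedule).** *Suppose the ego car idles from a decision state in $R_j$ until the next decision state that lies in some $R_{j'}$. Then exactly one decision state lies between them, it belongs to $W_j$, and $j'=j+1$.*

*Proof.* Let $k$ decision states lie between them. Each belongs to some $W_i$. All relative speeds are within $\delta$ of their nominal values. The nominal value of $\sum_iw_i$ is $-7/4$ at both ends and $7/4$ in between.

Let $\Delta$ be the total change of $\sum_ig_i$. All phases have the same sum of offsets, so $|\Delta|<4\delta$. Now add up (1) over all cars and cycles. The terms in $h$ telescope to at most $4\delta$ in absolute value.

If $k=0$, then $\Delta\le-\frac74+1+8\delta$, which is impossible. If $k\ge1$, the mean speeds contribute at least $\frac74(k-1)-4\delta(k+1)$. The terms $\sigma$ contribute at least $-1$ in each of the $k-1$ inner cycles. In the first and in the last cycle three cars are pinned, so these terms contribute at least $-\frac14-3\delta$ each time. Hence

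$$\Delta\ge\tfrac34(k-1)-\tfrac12-(4k+14)\delta ,$$

which exceeds $4\delta$ for $k\ge2$. Thus $k=1$.

The three pinned cars each gain $1/8$, up to $6\delta$. No phase has an offset $4/8$, so car $j$ is the unpinned one. Car $j+1$ arrives at offset $3/8$, which gives $j'=j+1$. ∎

A state in $R_1$ *represents* a machine configuration reached after an even number of steps if every $p_i$ is within $2e$ of the code of its register. For $R_3$, use an odd number of steps and $2\bar e$.

**Lemma 5 (Step).** *Suppose consecutive decision states lie in $R_1,W_1,R_2,W_2,R_3$, and the first represents a configuration of a loose run. Then the last represents a loose successor of that configuration. The same holds for $R_3,W_3,R_4,W_4,R_1$.*

*Proof.* By symmetry we treat the first case. Let $e_0$ be the initial value of $e$, and $M$ its maximum over the five states. By Lemma 1, a pinned car deviates from its nominal displacement by at most $0.03\lambda M$ per cycle.

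Cars $3,4$ are pinned in all four cycles and have equal nominal displacements. So $e$ stays within $0.24M$ of $e_0$. This gives $M\le\frac43e_0$, and $e\ge\frac23e_0$ in all five states. The deviation of a pinned car is therefore at most $0.04\lambda e_0$ per cycle.

In $R_2$, the values $p_2,p_3$ are thus within $2.08e_0<0.021$ of the old codes. By Lemma 2(3), condition (2) forces $q$ to be the current control state and $\ell$ to be the state recorded in the first code. The value of register $1$ is within $\frac18+0.021<\frac14$ of $I$, so the transition is a loose step. The distance of $p_1$ from the new code is at most

$$4\cdot2.08\,e_0+\tfrac43e_0<10e_0 .$$

In $R_3$ this distance is below $11e_0$, while $\bar e>100e>66e_0$. Hence $p_1$ and $p_2=p_1+\bar e$ are within $2\bar e$ of the new code. Finally, $p_3,p_4$ are within $2.16e_0<2\bar e$ of the unchanged second code. ∎

**Lemma 6 (Loading).** *If the decision state following a state in $G$ lies in some $R_j$ or $W_j$, then it lies in $R_1$ and represents the initial configuration with registers $(h,0)$.*

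*Proof.* The ego car accelerates fully, so $w_2$ cannot increase. The new state therefore lies in no $W_j$. Nominally, cars $2,3$ speed up by $1$ and cars $1,4$ slow down by $1$, so all four are pinned. By (1), the nominal changes of $g_2,g_3$ are $-\frac7{16}$, and those of $g_1,g_4$ are $\frac9{16}+h$. Car $3$ arrives within $4\delta$ of offset $1/8$, so the new state lies in $R_1$.

Let $p_i,e,\bar e$ refer to the new state. Put $M=\max(d,e)$ and $\mu=(h-\xi)/\lambda$. Up to an error of $0.03M$ in each entry,

$$(p_1,p_2,p_3,p_4)=(\pi_1+\mu,\ \pi_1,\ \pi_2,\ \pi_2+d+\mu).$$

Consequently $|\bar e+e-d|\le0.12M$. As $\bar e>0$, we get $M<1.14d$, so each error is below $0.035d$. Using $100\bar e<e$, we obtain

$$e>0.85d,\qquad |h-\xi|\le|\mu|\le\bar e+0.07d<0.1d .$$

Hence $p_1,p_2$ are within $0.34d$ of $h$, and $p_3,p_4$ are within $1.24d$ of $0$. Both bounds are below $2e$. ∎

**Theorem 1 (Crash Spectra).** *For the five-car simulator of Section 2.2, a set $S$ of positive integers is the crash spectrum of a verified NN if and only if it is recursively enumerable. The NN $N_S$ can be computed from an enumeration of $S$, satisfies $\mathsf{Mon}$ in every state, and has a robust crash at every $n\in S$.*

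*Proof.* For a given NN, resolution and number of steps, the existence of a crash is a sentence of linear real arithmetic. Every spectrum is therefore recursively enumerable. By Lemma 3, it remains to determine the crashes of $N_S$.

*A crash implies $n\in S$.* Before the first decision state in $F$, the ego speed is at most $3$. The first action is idling. Every non-braking action is either idling at speed $2$ with $g_1>10$, or is taken with $g_1>18$. Until its next non-braking action, the ego car travels at most $2+3$ in the first case and $3+6$ in the second. No car moves backwards, so a crashing run must visit $F$.

Consider the first visit to $F$ and the last preceding decision state with ego speed $2$. That state lies in $G$. All decision states after it, up to the visit, have ego speed $3$ and lie in the sets $R_j,W_j$. By Lemmas 4–6, the state in $F$ represents a configuration of a loose run from $(h,0)$. Its control state is $K$, because $|p_3-4K|<2$. Lemma 2 gives $n\in S$.

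*Every $n\in S$ has a robust crash.* Take a shortest exact accepting run, with $k$ steps, and put $\eta=200^{-k-2}$. In the following run, all speeds change uniformly within each cycle.

First the traffic moves to the state of $G$ with nominal speeds and

$$\xi=h+\lambda\eta,\qquad\pi_1=h+\eta,\qquad\pi_2=0,\qquad d=201\eta .$$

A car with target relative speed $w$ ends the first six cycles with relative speeds $\alpha,\alpha,\alpha,0,w/2,w$. It gains $3\alpha+(1-h/2)w$, so it reaches its target position for some $|\alpha|<0.8$. Each $g_i$ stays within $2.4$ of $H_i$. The cars ahead thus remain more than $1$ apart, and the ego car idles in $C_2$ until $G$ is reached.

One cycle with nominal speeds now leads to $R_1$, with $(p_1,\dots,p_4)=(h,\,h+\eta,\,0,\,200\eta)$. For each machine step, use the manoeuvres of Section 3.2. Move the first car of the pair to the exact new code. Then move the second car so that the pair's width is $200$ times that of the other pair. The last inequality in (2) holds because $4\bar e<e$, and symmetrically for register $2$. All widths stay at most $1/200$, so the other conditions hold too. The run therefore reaches $F$.

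From $F$ on, all cars ahead use the same accelerations. They accelerate together with the ego car, which leaves $v_0=4$ and $g_1$ within $\delta$ of $20-\frac1{16}$. They end the next four cycles with relative speeds $\beta,\beta,\beta,0$, gaining $3\beta-\frac7{32}(1+h)$. Some $|\beta|<\frac12$ makes $g_1=21-7h/4$. They then brake to a stop in four cycles, which leaves $g_1=13+h/4$.

The ego car idles in $C_4$ throughout these eight cycles and for one more. This is the situation of the example in Section 2.2. The ego car brakes from then on and crashes.

The chosen action is constant on a neighbourhood of each decision state of this run. The cars ahead stay more than $1$ apart, and the crash is a strict inequality. By continuity, the crash is robust. ∎

**Corollary 1.** *For verified NNs, non-emptiness of the crash spectrum is $\Sigma^0_1$-complete and finiteness is $\Sigma^0_2$-complete. No computable function of the NN bounds all finite spectra.*

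*Proof.* Being verified is a sentence of real arithmetic and hence decidable. Theorem 1 translates effectively, in both directions, between verified NNs and enumerations. The first two claims are thus the standard facts about these index sets [17]. For the last, let $S$ consist of the halting time of a given Turing machine, if it has one. A computable bound would decide halting. ∎

*Severe crashes.* The crash above is a slight overlap, but a verified NN may act arbitrarily outside $\mathsf{Inv}$. Let the NN also accelerate when $|v_0-3|<\frac12$ and $g_1+4v_1+3|v_0-3|<\frac{11}2$. There $m<0$, so the NN is still verified. No decision state before $F$ lies in this set, so the first half of the proof is unaffected.

The crashing run enters the set with $g_1=\frac{11}2-\frac h4$. One cycle later it has $v_0=4$ and $g_1=2+h/4$. For every $n\in S$, however large, the ego car then hits a standing car at 15 m/s or more.

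## 4 Safeguarding Simulated Control

The previous section shows that no resolution suffices for all verified NNs. We now leave the resolution as it is and change what the NN or its shield observes. We define this correction (Section 4.1) and then prove it safe (Section 4.2).

### 4.1 Calibrating the State

We treat two action spaces. *Direct mode* is the simulator of Section 2.2 with an integer initial ego speed. In its decision states we write $r=v_0$.

*Reference mode* is the action space `DiscreteMetaAction` as described in [1, Sect. 5]. The state contains a reference speed $r\in\{0,\dots,8\}$, which action $a$ replaces by $\min(8,\max(0,r+a))$. Each Euler step updates the ego speed by

$$v_0:=v_0+h(r-v_0)/\tau .$$

Here $\tau\ge h$ is the time constant of the proportional controller, so $v_0$ stays in $[0,8]$.

**Definition 2 (Calibration).** The *calibration* $\hat z$ of a decision state $z$ gives each car $i\ge1$ the position $x_i+hv_i/2$ and the speed $v_i$. It gives the ego car the speed $r$ and the position

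$$\hat x_0=\begin{cases}x_0+hv_0/2&\text{in direct mode,}\\ x_0+\tau v_0-r/2&\text{in reference mode.}\end{cases}$$

The value $r$ is taken before the action is applied.

Calibration is affine, so it can be absorbed into an NN's first layer. In reference mode it needs $r$, which is determined by its initial value and the past actions.

### 4.2 Safety Proofs

A run *obeys the calibrated monitor* if each action $a$ satisfies $\mathsf{Inv}\to\mathsf{Mon}(a)$ at the calibrated decision state. This holds for a verified NN that receives $\hat z$ as input. It also holds for an arbitrary agent behind a shield that evaluates $\mathsf{Mon}$ at $\hat z$. Such a shield can always permit braking.

Consider a cycle in which $r$ changes from $r^-$ to $r^+$, and put $b=r^+-r^-$. We associate two continuous motions with it.

- $X$ starts at $\hat x_0$ with speed $r^-$ and has constant acceleration $b$.
- $Y$ starts at $x_1+hv_1/2$, and its speed interpolates $v_1$ linearly between steps.

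Let $Z$ be the value of $X+X'^2/2$ at the end of the cycle. This is the stopping position to which the action commits the ego car. Direct calculation gives

$$Z=\hat x_0+\tfrac12(r^-)^2+c(b,r^-).\tag{3}$$

**Lemma 7.** *At the end of the cycle, $X$ and $Y$ have the positions and speeds of the next calibrated state. If a run obeys the calibrated monitor and its first calibrated state satisfies $\mathsf{Inv}$, then throughout every cycle*

$$X+\tfrac12X'^2\le Z<Y+\tfrac12Y'^2-1\qquad\text{and}\qquad X\le Y-1.\tag{4}$$

*Proof.* In an Euler step from speed $v$ to $v'$, the quantity $x+hv/2$ grows by $h(v+v')/2$. Hence $Y=x_1+hv_1/2$ at every step. Likewise $X=x_0+hv_0/2$ in direct mode.

In reference mode, $x_0+\tau v_0$ grows by exactly $hr^+$ per step. Over the cycle, $\hat x_0$ therefore grows by $r^+-b/2=(r^-+r^+)/2$, as does $X$. This proves the first claim.

Assume inductively that $\mathsf{Inv}$ holds at the calibrated decision state. Either $b=a$, or clipping gives $b=0$. In both cases $c(b,r^-)\le c(a,r^-)$. Together with (3), the invariant and the monitor give $Z<Y+Y'^2/2-1$ at the start of the cycle.

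Both motions have nonnegative speed and acceleration at least $-1$. So $X+X'^2/2$ and $Y+Y'^2/2$ are nondecreasing, which proves the first part of (4). That part implies $Y'>X'$ whenever $Y-X\le1$. Hence $Y-X$ cannot fall below $1$. At the end of the cycle, (4) gives $\mathsf{Inv}$ again. ∎

Lemma 7 keeps the calibrated cars apart. The simulated cars are at different positions, so their safety needs a further argument.

**Theorem 2 (Calibrated Safety).** *Consider direct mode at any resolution, or reference mode with*

$$\tau\ge\frac{1+h}2 .\tag{5}$$

*Suppose the initial state has $g_1\ge1$ and its calibration satisfies $\mathsf{Inv}$. Then no run that obeys the calibrated monitor crashes. In reference mode with $h\le\tau<(1+h)/2$, this conclusion is false.*

*Proof.* We use induction over Euler steps. A step with $v_0\le v_1$ does not decrease $g_1$, so assume $v_0>v_1$. The new gap is

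$$g_1^+=Y+\tfrac h2v_1-x_0-hv_0 ,$$

with all quantities on the right taken before the step.

*Direct mode.* Here $X=x_0+hv_0/2$ and $X'=v_0$, so (4) gives

$$g_1^+=Y-X-\tfrac h2(v_0-v_1)>1+\tfrac12(v_0-v_1)(v_0+v_1-h).$$

Since $v_0$ is a positive multiple of $h$, the right-hand side is at least $1$.

*Reference mode.* Write $r=r^+$ and $P=x_0+\tau v_0$. Let $s\in(0,1]$ be the time left in the cycle. At the end of the cycle $X$ will equal $P+rs-r/2$. Therefore, at present,

$$X=P-\tfrac r2+\tfrac12bs^2,\qquad Z=P-\tfrac r2+rs+\tfrac12r^2 .$$

With $u=v_1-r$ and $b\ge-1$, the two parts of (4) give

$$Y-1\ \ge\ P-\tfrac r2+\max\left(-\tfrac12s^2,\ r(s-u)-\tfrac12u^2\right).$$

The maximum is at least $-u/2$:

- If $u\ge s$, then $s^2\le u$, so the first entry suffices.
- If $0\le u<s$, then $u^2\le u$, so the second entry suffices.
- If $u<0$, then $|u|\le r$, and $r\ge1$ because $r$ is an integer. The second entry is at least $|u|(r-|u|/2)\ge|u|/2$.

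Hence $Y-1\ge x_0+\tau v_0-v_1/2$. By (5),

$$g_1^+\ \ge\ 1+(\tau-h)v_0-\tfrac{1-h}2v_1\ \ge\ 1+\tfrac{1-h}2(v_0-v_1)\ \ge\ 1 .$$

*Sharpness.* Let $\tau<(1+h)/2$. Start with $g_1=1$, $v_0=r=1$ and $v_1=1-\varepsilon$. As $\varepsilon\to0$, the calibrated values of $g_1-1$ and $m$ both tend to $(1+h)/2-\tau>0$. The calibration thus satisfies $\mathsf{Inv}$ for small $\varepsilon>0$. Whatever the action, the first step gives $g_1=1-h\varepsilon$. ∎

For $\tau=0.6$, the default time constant in [4], condition (5) says $n\ge5$. This includes the resolutions $10$ and $100$ compared in [1].

The calibrated monitor rejects almost nothing that is safe.

**Proposition 1.** *In either mode, suppose an action $a$ with $0\le r+a\le8$ is taken although $m<c(a,r)-h^2/8$ at the calibrated state. Then every infinite continuation in which car $1$ brakes fully crashes.*

*Proof.* Under full braking, $Y+Y'^2/2$ is constant except possibly in the step where car $1$ stops. If that step starts at speed $\theta\le h$, the increase is $\theta(h-\theta)/2\le h^2/8$. By (3), car $1$ therefore stops strictly before $Z-1$.

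Suppose there is no crash. Then $x_0$ is bounded, and so is $\hat x_0$. Since $\hat x_0$ grows by $(r^-+r^+)/2$ per cycle, eventually $r=0$. Then $v_0\to0$, and $x_0$ converges to the final value of $\hat x_0$. This value is at least $Z$, because $X+X'^2/2$ never decreases. So eventually $g_1<1$, a contradiction. ∎

At ten steps per second, $h^2/8$ amounts to 6.25 mm. For comparison, the following bound for uncalibrated NNs asks for a margin of 2 m at that resolution.

**Corollary 2.** *Let $\rho>0$. If an NN idles or accelerates only when $m>c(a,v_0)+\rho$, its crash spectrum contains no $n\ge4/\rho$.*

*Proof.* In direct mode, calibration changes $m$ by $h(v_1-v_0)/2\ge-4h$. For $n\ge4/\rho$, every run thus obeys the calibrated monitor. The calibration of $z_*$ satisfies $\mathsf{Inv}$, so Theorem 2 applies. ∎

## 5 The Remaining Model2Simulation Gap

In the setting studied here, verification places no restriction on the crashing resolutions beyond their being enumerable. A finer step size can remove a crash and a still finer one can bring it back, even under a runtime monitor, since $N_S$ never violates $\mathsf{Mon}$. Calibration removes these crashes at every resolution. Under condition (5), it also resolves the mismatch of action spaces reported in [1].

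The NNs of Theorem 1 are constructed rather than trained, and their crashes may be extremely unlikely. The construction uses all four cars ahead and the freedom that the model grants them. It does not classify the spectra for a single car ahead, or for traffic restricted to the Intelligent Driver Model. Theorem 2 holds for all traffic within the stated bounds, but assumes a fixed control period and, in direct mode, a fixed brake force. Both theorems assume exact arithmetic and speeds kept in $[0,8]$, which the actual simulator occasionally violates [1]. The proofs have not been mechanised.
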